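# Stretched-exponential wandering under gradient updating in random two-state neural networks of large fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-state neural network with objective function $E$ on $\{-1,1\}^n$ can be updated synchronously by the *gradient rule* $\mathbf x(t+1)=\operatorname{sign}\nabla E(\mathbf x(t))$. If $E$ is quadratic, every trajectory ends in a fixed point or in a cycle of length two. In this paper, we study the rule when $E$ is a homogeneous multilinear polynomial of fixed degree $m\ge 600$ with independent standard Gaussian coefficients, and the initial state is independent of $E$. It is shown that, for some $c=c(m)>0$ and with probability at least $1-e^{-c\sqrt n}$ for large $n$, the states visited in the first $e^{c\sqrt n}$ steps are pairwise almost orthogonal. In particular, the network neither converges nor completes a cycle during this time. Moreover, with high probability, during $T\le e^{c\sqrt n}$ steps the objective stays within $O(\sqrt{\log nT})$ standard deviations of zero, whereas its maximum is of order $\sqrt n$ standard deviations. The first conclusion also holds for asymmetric Gaussian networks of the same order. The dynamics contain no noise, and the time span exceeds every power of the number of coefficients. The proof is an induction over scales, in which noise is exchanged for ever finer layers of the coefficients. Small degrees, including the cubic case, are not covered.

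**Keywords.** Neural dynamics; higher-order networks; gradient updating; transients; $p$-spin model.

## 1. Introduction

The synchronous Hopfield network evolves according to

$$x_i(t+1)=\operatorname{sign}\Big[\sum_{j=1}^n w_{ij}x_j(t)+\theta_i\Big],\qquad i=1,\dots,n. \tag{1}$$

With symmetric weights and no self-interactions, the bracket is the gradient of a quadratic objective function (Hopfield 1982), and each trajectory ends in a fixed point or a cycle of length two (Goles & Olivos 1980). Applications such as decoding (Bruck & Blaum 1989) lead to objective functions $E$ of higher degree. Vidyasagar (1994) showed that $E$ may be taken to be multilinear, and considered the gradient rule

$$\mathbf x(t+1)=\operatorname{sign}\nabla E(\mathbf x(t)). \tag{2}$$

Barring ties, its fixed points are exactly the strict local maxima of $E$. He left the behaviour of (2) open, and constructed instead a rule with delays whose periods divide the degree. He then asked whether the delays are worth their cost. An answer requires knowing what (2) does for a *typical* objective function. The standard model of one is

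$$E(\mathbf x)=\sum_{|S|=m}c_S\prod_{i\in S}x_i,\qquad c_S\ \text{independent } N(0,1), \tag{3}$$

known in physics as the $m$-spin model.

Existing analyses of such iterations cover short times. Generating functional methods treat a fixed number of steps as $n\to\infty$; see Gardner *et al* (1987) and, for higher-order memories, Mimura *et al* (2025). Gaussian conditioning (Bayati & Montanari 2011; Bolthausen 2014) is rigorous, and Wu & Zhou (2023, 2024) extended it to polynomially many steps of tensor power iteration, the analogue of (2) on the sphere. They point out that longer times need new tools. Indeed, conditioning relies on randomness that earlier steps have not revealed, and (3) has fewer than $n^m$ coefficients.

For random asymmetric networks of the form (1), exponentially long transients and cycles are predicted by simulations and by annealed approximations (Gutfreund *et al* 1988; Bastolla & Parisi 1997). Proofs of long orbits concern designed weights (Muscinelli *et al* 2017) or sparse models of a different kind (Just & Ahn 2016). We know of no earlier superpolynomial lower bound for a deterministic, fully connected random threshold network of fixed order.

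In this paper, we prove such a bound for every fixed $m\ge600$. Let $c=1/(1000m)$, and let $\mathbf x(0)$ be independent of $E$. Theorem 1 states that, for large $n$ and with probability at least $1-e^{-c\sqrt n}$,

$$|\mathbf x(s)\cdot\mathbf x(t)|\le n^{3/4}\qquad\text{for all } 0\le s<t\le e^{c\sqrt n}.$$

It also shows that the rule makes no more progress, in order of magnitude, than random guessing does.

The idea is as follows. Write the coefficients as a sum of independent Gaussian layers of rapidly decreasing size. A layer of size $\varepsilon$ affects a step only when some component of the gradient is nearly zero, which happens at a rate proportional to $\varepsilon$. Over a time of order $1/\varepsilon$, up to polynomial factors, the layer is therefore consulted only polynomially often, and it acts like fresh noise. We show that if the network mixes when this layer is replaced by true noise, then it still mixes, more slowly, when the layer is restored and only the finer layers are replaced. Each such exchange gains a polynomial factor in time and costs a polynomial factor in the estimates. It can be repeated on the order of $\sqrt n/\log n$ times.

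Matching fine scales of a parameter with long times is familiar from one-dimensional dynamics (Benedicks & Carleson 1985). That limited independence suffices to thin a graph without spoiling its mixing appears in Doron *et al* (2020). The moment argument in §4 is modelled on the deletion method of Janson & Ruciński (2004). The proofs below use only standard Gaussian estimates and the inequalities of Hoeffding and Azuma.

## 2. Gradients of a random objective function

Throughout, $m\ge600$ is fixed, $n$ is sufficiently large in terms of $m$, and implied constants depend only on $m$. Put

$$h(x)=\binom{n-1}{m-1}^{-1/2}\nabla E(x).$$

Almost surely no component of $h$ vanishes on $\{-1,1\}^n$.

Since $h(-x)=\pm h(x)$, the rule (2) acts on the $N=2^{n-1}$ pairs $\{x,-x\}$. From now on a *state* is such a pair, represented by its member with $x_1=1$. A sign vector is identified with its state. The distance between two states is the least Hamming distance between their members.

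Two states are *far* if $|x\cdot y|\le n^{9/10}$, and *close* otherwise. By Hoeffding's inequality,

$$\#\{y:|x\cdot y|>u\}\le 2Ne^{-u^2/(2n)}. \tag{4}$$

Let $z=x\circ y$ be the componentwise product, and let $\sigma_k$ be the elementary symmetric polynomial of degree $k$. For $i\ne l$,

$$\mathbb E\,h_i(x)h_i(y)=\frac{\sigma_{m-1}\big((z_a)_{a\ne i}\big)}{\binom{n-1}{m-1}},\qquad
\mathbb E\,h_i(x)h_l(y)=\frac{x_ly_i\,\sigma_{m-2}\big((z_a)_{a\ne i,l}\big)}{\binom{n-1}{m-1}}. \tag{5}$$

In particular, $h(x)$ has covariance $\Sigma_x=(1-\rho)I+\rho xx^t\succeq I/2$, where $\rho=(m-1)/(n-1)$.

A *noise vector at $x$* is a vector $\xi\sim N(0,\Sigma_x)$, independent of everything else. It can be written as $\sqrt\rho\,Zx+\sqrt{1-\rho}\,u$, with $Z$ and the components of $u$ independent standard Gaussians. Given $Z$, the signs of the $x_i\xi_i$ are independent and have a common mean $\chi(Z)$, with

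$$|\chi(Z)|\le |Z|\sqrt{m/n}. \tag{6}$$

Since $p(1-p)\le1/4$ for all $p$, it follows that for every state $y$,

$$\mathbb P(\operatorname{sign}\xi=\pm y)\le 2^{|x\cdot y|}/N. \tag{7}$$

Set $b=n^3$ and $R=n^{21}$. The first lemma says that gradients at far states are nearly independent.

**Lemma 1.** *Let $g$ be a copy of $h$. Let $x_1,\dots,x_k$ be states, with $k\le R$, and let $x_0$ be far from all of them. Suppose that either*

(a) *the states are pairwise far and $V_a=g(x_a)$, or*

(b) *$V_a=\sqrt{1-b^{-2}}\,g(x_a)+\xi_a/b$, with independent noise vectors $\xi_a$ at $x_a$.*

*Condition on values of $V_1,\dots,V_k$ in $[-n,n]^n$. Then the conditional density of $V_0$ on $[-n,n]^n$ is at most $1+1/R$ times the density of $N(0,\Sigma_{x_0})$.*

*Proof.* If $z\in\{-1,1\}^{n'}$ has sum $s$, then
$$\prod_a(1+tz_a)=(1\pm t)^{|s|}(1-t^2)^{(n'-|s|)/2}.$$
Hence $|\sigma_l(z)|\le(l+1)\max(|s|,\sqrt n)^l$ for $n'\le n$. By (5), each covariance between components of $g$ at two far states is $O(n^{-(m-1)/10})$, and so is at most $n^{-59}$.

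The vector $V=(V_1,\dots,V_k)$ has covariance at least $I/(2b^2)$. In case (a) this follows from the bound just proved, and in case (b) it follows from the presence of the noise. The cross-covariance matrix of $V_0$ and $V$ has norm at most $n^{-58}\sqrt R$, and $\|V\|_2\le n\sqrt{nR}$.

Thus the conditional mean of $V_0$ has norm $O(n^{-29.5})$, and its conditional covariance differs from $\Sigma_{x_0}$ by $O(n^{-89})$ in norm. At points of norm at most $n^{3/2}$, the logarithm of the density therefore changes by $O(n^{-28})$. □

The second lemma says that close states rarely have a common successor.

**Lemma 2.** *Let $\omega\in[0,1]$. For states $x,x'$ with independent noise vectors $\xi,\xi'$, put*
$$H=\sqrt\omega\,h(x)+\sqrt{1-\omega}\,\xi,\qquad H'=\sqrt\omega\,h(x')+\sqrt{1-\omega}\,\xi'.$$
*Let $q(x,x')$ be the probability that $\operatorname{sign}H$ and $\operatorname{sign}H'$ are one and the same state $y$, with $|x\cdot y|\le n^{3/4}$ and $|x'\cdot y|\le n^{3/4}$. Then, for every $x$,*
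$$\sum_{x'\ne x,\ x'\text{ close to }x}q(x,x')\le e^{-\sqrt n/15}.$$

*Proof.* By symmetry, we may assume that $x=(1,\dots,1)$ and that $x'$ has $d=\delta n<n/2$ negative components. Put $\kappa=1-2\delta>n^{-1/10}$. For fixed $k$, the average product of $k$ distinct components of $x'$ is $\kappa^k+O(1/n)$. This remains true if one or two indices are excluded.

*Case 1: $\delta>0.01$.* By (5), the absolute row and column sums of the cross-covariance matrix of $H$ and $H'$ are at most $m\kappa^{m-2}+O(1/n)$. This is at most $\kappa^2/100$, because $m(0.98)^{m-4}\le1/200$.

Let $\nu=\kappa^2/50$ and $\Sigma=\Sigma_x\oplus\Sigma_{x'}$. The covariance of $(H,H')$ lies between $(1-\nu)\Sigma$ and $(1+\nu)\Sigma$. Its density is therefore at most $[(1+\nu)/(1-\nu)]^n\le e^{3\nu n}$ times that of $N(0,(1+\nu)\Sigma)$. Signs are unaffected by scaling, so (7) gives
$$q(x,x')\le e^{0.06\kappa^2n}\,2^{n^{3/4}}/N.$$
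Since $\binom nd\le2^ne^{-\kappa^2n/2}$ and $\kappa^2n>n^{4/5}$, these $x'$ contribute at most $e^{-n^{3/4}}$ in total.

*Case 2: $\delta\le0.01$.* Let $A=\{i:x'_i=1\}$, and let $H^\pm=(H\pm H')/2$, restricted to $A$. The monomials of $E$ that meet the complement of $A$ in an even number of indices contribute only to $H^+$. The other monomials contribute only to $H^-$. Also, $\xi$ and $\xi'$ have the same law on $A$.

Hence $H^+$ and $H^-$ are independent. Each is exchangeable, with nonnegative correlations of size $O(1/n)$. Their component variances add up to 1, and that of $H^-$ is $\omega p+(1-\omega)/2$. Here $p$ is the probability that $m-1$ distinct random indices other than a given $i\in A$ include an odd number outside $A$.

We have $p=(1-\kappa^{m-1})/2+O(1/n)$. We also have $p\ge\delta/4$. Indeed, with probability at least $1/2$, the first $m-2$ indices leave at least $d/2$ indices outside $A$ unused. The last index then makes the parity odd with probability at least $\delta/2$.

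Write $H^\pm_i=\lambda_\pm+s_\pm u_i^\pm$, with independent standard Gaussians $u_i^\pm$, and condition on the common terms $\lambda_\pm$. Here $s_\pm^2$ is $1-o(1)$ times the component variance of $H^\pm$.

Suppose first that the vectors $\operatorname{sign}H$ and $\operatorname{sign}H'$ are both equal to $y$. Then $|H_i^-|<|H_i^+|$ and $y_i=\operatorname{sign}H_i^+$ for all $i\in A$. Moreover,
$$\Big|\sum_{i\in A}y_i\Big|=\tfrac12|x\cdot y+x'\cdot y|\le n^{3/4}.$$
If $|\lambda_+|\ge s_+$, the signs of the $H_i^+$ have a common mean of modulus at least $0.68$. By Hoeffding's inequality, the last display then has probability at most $e^{-0.2n}$. If $|\lambda_+|<s_+$, then
$$\mathbb P(|H_i^-|>|H_i^+|)\ge e^{-1/2}\,\frac2\pi\arctan\frac{s_-}{s_+}\ge0.386\,s_- .$$
This holds because the shift $\lambda_-$ can only increase the probability, while the shift $\lambda_+$ reduces the probability of a symmetric event by a factor no smaller than $e^{-\lambda_+^2/(2s_+^2)}$. So in this subcase the probability is at most $e^{-0.38s_-n}$.

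If instead $\operatorname{sign}H=-\operatorname{sign}H'$, the same argument applies with $H^+$ and $H^-$ exchanged, and $s_+\ge0.7$. Altogether,
$$q(x,x')\le2\exp\big(-n\min\{0.2,\ 0.37\sqrt p\}\big).$$

Finally, $\binom nd\le\exp(n\delta\log(e/\delta))$. For $\delta\le10^{-4}$, we have $\delta\log(e/\delta)\le0.103\sqrt\delta$ and $0.37\sqrt p\ge0.185\sqrt\delta$. For $10^{-4}\le\delta\le0.01$, we have $\delta\log(e/\delta)\le0.057$ and $p\ge0.05$, so that $0.37\sqrt p\ge0.08$. Each value of $d$ thus contributes at most $2e^{-0.08\sqrt n}$, and the lemma follows. □

## 3. Updating with noise

In this section, we define a sequence of noisy rules that starts from pure noise and approaches (2).

Let $g^{(1)},g^{(2)},\dots$ be independent copies of $h$. Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ of them. Define

$$\varepsilon_j=b^{-j},\qquad h^{(0)}=0,\qquad h^{(j+1)}=h^{(j)}+\varepsilon_j\sqrt{1-b^{-2}}\;g^{(j+1)}.$$

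If $g$ is a further independent copy, then $h^{(j)}+\varepsilon_jg$ has the law of $h$.

**DEFINITION 1.** At a state $x$, *rule $j$* draws a fresh noise vector $\xi$. It stops if $\|\xi\|_\infty>n$, and otherwise moves to $\operatorname{sign}(h^{(j)}(x)+\varepsilon_j\xi)$. Its transition probabilities, given $\mathcal F_j$, are denoted by $P_j(x,y)$. The state $x$ is *$j$-critical* if $|h_i^{(j)}(x)|\le n\varepsilon_j$ for some $i$.

At a state that is not $j$-critical, rule $j$ moves to $\operatorname{sign}h^{(j)}(x)$ with probability $p_0=\mathbb P(\|\xi\|_\infty\le n)\ge1-2ne^{-n^2/2}$.

A *path* is a sequence of states $\alpha=(\alpha_0,\dots,\alpha_\ell)$. Its length is $|\alpha|=\ell$, its *sources* are $\alpha_0,\dots,\alpha_{\ell-1}$, and its weight is $w_j(\alpha)=\prod_{s<\ell}P_j(\alpha_s,\alpha_{s+1})$. Subpaths always consist of consecutive states.

Let $B_j$ be the event that $\|g^{(j)}(x)\|_\infty\le2\sqrt n$ for all $x$. It has probability at least $1-e^{-n}$. On $B_{j+1}$,

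$$\|h^{(j+1)}(x)-h^{(j)}(x)\|_\infty+n\varepsilon_{j+1}\le n\varepsilon_j\qquad\text{for all }x. \tag{8}$$

To compare consecutive rules, define the *driven rule $j$*. This is rule $j$, except that at a $j$-critical state $x$ the noise vector is replaced, also in the stopping test, by
$$Y=\sqrt{1-b^{-2}}\,g^{(j+1)}(x)+\xi/b .$$
Such a step is called a *query* at $x$, with answer $Y$. On $B_{j+1}$, the transition probabilities of the driven rule $j$, given $\mathcal F_{j+1}$, are at least those of rule $j+1$. At critical states this holds because $\|\xi\|_\infty\le n$ implies $\|Y\|_\infty\le n$. At other states it follows from (8).

**Lemma 3.** *Condition on $\mathcal F_j$. Run the driven rule $j$ one or more times, with initial states that may depend on earlier outcomes, and condition on a history in which it has not stopped. Let $\beta$ be a path from the current state. Suppose that its $j$-critical sources, $k$ in number, are pairwise far and far from all states queried so far. If $k$ plus the number of earlier queries is at most $R$, then $\beta$ is followed with probability at most*
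$$(1+1/R)^kw_j(\beta)\le3w_j(\beta).$$

*Proof.* The history depends on $g^{(j+1)}$ only through the earlier answers, which lie in $[-n,n]^n$. Apply lemma 1(b) at each of the $k$ new queries. □

In particular, suppose that the sources of two paths $\alpha,\beta$, taken together, are pairwise far, and that at most $R$ of them are $j$-critical. Then

$$\mathbb E\big[1_{B_{j+1}}w_{j+1}(\alpha)w_{j+1}(\beta)\,\big|\,\mathcal F_j\big]\le3\,w_j(\alpha)w_j(\beta). \tag{9}$$

Taking $|\beta|=0$ gives the same statement for one path.

Next we single out the paths on which the induction will be carried out. Put

$$K_j=n^{13}b^j,\qquad D_j=2n^{22j},\qquad \eta=e^{-\sqrt n/(10m)}.$$

Only levels $j$ with $K_j\le\eta^{-1/50}$ are considered. For these, $j\le\sqrt n$, $3^j\le K_j$ and $D_j\le K_j^8$. With $\psi(u)=e^{-u^2/2}$, define
$$a_j(x)=\sum_{i=1}^n\psi\big(h_i^{(j)}(x)/\varepsilon_j\big),$$
which is a smoothed count of near ties at $x$. Let $a_j(\alpha)$ be the sum of $a_j$ over the sources of $\alpha$, and let $k_j(\alpha)$ be the number of $j$-critical sources.

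**DEFINITION 2.** Two paths $\alpha,\beta$ of positive length form a *merging pair* if their first states are close but different, their last states are equal, and $\alpha_s,\beta_t$ are far for all $(s,t)$ other than $(0,0)$ and $(|\alpha|,|\beta|)$.

**DEFINITION 3.** The class $\mathcal G_0$ consists of the paths with $|\alpha_s\cdot\alpha_t|\le n^{3/4}$ for all $s\ne t$. The class $\mathcal G'_{j+1}$ consists of the paths in $\mathcal G_j$ that satisfy (R1) and (R2) below. The class $\mathcal G_{j+1}$ consists of the paths in $\mathcal G'_{j+1}$ that also satisfy (R3).

(R1) Every source $x$ has at most $n^{3/4}$ components with $|h_i^{(1)}(x)|\le n\varepsilon_1$.

(R2) Every subpath $\alpha$ of length at most $K_j$ satisfies
$$|a_{j+1}(\alpha)-a_j(\alpha)/b|\le n^{10},\qquad k_{j+1}(\alpha)\le n^{13}.$$

(R3) For every subpath $\alpha$ of length at most $K_{j+1}$, the paths $\beta\in\mathcal G'_{j+1}$ of length at most $K_{j+1}$ that form a merging pair with $\alpha$ have total weight $\sum w_{j+1}(\beta)\le\eta$.

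The class $\mathcal G_j$ is $\mathcal F_j$-measurable, is closed under taking subpaths, and contains all paths of length zero.

The purpose of (R1) is the following consequence of (8). On $B_1\cap\dots\cap B_j$, every sign vector that one of the rules $1,\dots,j$ can produce from $x$ agrees with $\operatorname{sign}h^{(1)}(x)$ wherever $|h_i^{(1)}(x)|>n\varepsilon_1$. Hence, if $x$ satisfies (R1),

$$\text{any two such sign vectors differ in at most } n^{3/4}\text{ components.} \tag{10}$$

**Lemma 4.** *If $\alpha\in\mathcal G_j$ and $|\alpha|\le K_j$, then*
$$k_j(\alpha)\le n^{16},\qquad \big|a_j(\alpha)-n|\alpha|b^{-j}\big|\le jn^{13}.$$
*On $B_1\cap\dots\cap B_{j+1}$, every $\alpha\in\mathcal G_{j+1}$ of length $K_j$ has $w_{j+1}(\alpha)\le e^{-n}$.*

*Proof.* The first two claims hold for $j=0$, since $a_0(x)=n$. They pass from $j$ to $j+1$ on cutting $\alpha$ into at most $b$ pieces of length at most $K_j$ and applying (R2).

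For the last claim, these estimates and (R2) give $a_{j+1}(\alpha)\ge n^{11}/2$. Let $x$ be a source of $\alpha$, and put $u_i=|h_i^{(j+1)}(x)|/\varepsilon_{j+1}$. By (10), at most one of $y$ and $-y$ can be produced from $x$. Hence $P_{j+1}(x,y)\le1-\Phi(-u_i)$ for each $i$, where $\Phi$ is the Gaussian distribution function. For $u\ge0$,
$$\Phi(-u)\ge\frac{\psi(u)}{3(1+u)}\ge\frac{\psi(u)-e^{-n^2/2}}{6n}.$$
Averaging over $i$ and multiplying along the path gives
$$w_{j+1}(\alpha)\le\exp\big(1-a_{j+1}(\alpha)/(6n^2)\big)\le e^{-n}.\qquad\square$$

Thus a path in $\mathcal G_j$ of length at most $K_{j+1}$ has at most $n^{19}$ $j$-critical sources. Lemma 3 will be applied to at most $2n$ such paths and two further steps, so its bound $R$ on the number of queries will always be met.

## 4. Exchanging noise for a layer of coefficients

Consider the following two properties.

$(\mathrm M_j)$ For all $x,y$ and $t\ge K_j$, the paths in $\mathcal G_j$ of length $t$ from $x$ to $y$ have total $w_j$-weight at most $D_j/N$.

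$(\mathrm U_j)$ For all $y$ and $t\ge0$, the paths in $\mathcal G_j$ of length $t$ that end at $y$ have total $w_j$-weight at most $D_j$.

Since $\mathcal G_j$ is closed under subpaths, it suffices to check $(\mathrm M_j)$ for $t=K_j$ and $(\mathrm U_j)$ for $t\le K_j$. Let $\Omega_j$ be the event that $B_1,\dots,B_j$ occur and that $(\mathrm M_i)$ and $(\mathrm U_i)$ hold for all $i\le j$. The next lemma is the main step of the paper.

**Lemma 5.** *The event $\Omega_0$ is certain, and $\mathbb P(\Omega_j\setminus\Omega_{j+1})\le2e^{-n}$.*

*Proof.* If stopping is ignored, rule 0 multiplies the state componentwise by independent copies of a random sign vector. This walk preserves the uniform law, which gives $(\mathrm U_0)$. By (6), its nontrivial Fourier coefficients have modulus at most $\mathbb E|\chi(Z)|\le1/2$. Its $K_0$-step probabilities are therefore at most $(1+2^{n-K_0})/N$, which gives $(\mathrm M_0)$.

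Now condition on $\mathcal F_j$, assume $\Omega_j$, and write $K=K_j$, $K'=K_{j+1}$ and $r=2n$. Let $\mu$ be either a point mass or the uniform law on states. Define the *mass* of a path $\gamma$ to be $\mu(\gamma_0)w_{j+1}(\gamma)$. Let $f(t)$ be the maximum over $y$ of the total mass of the paths in $\mathcal G_{j+1}$ of length $t$ that end at $y$.

Fix $y$ and $1\le t\le K'$, with $t\ge2K$ if $\mu$ is a point mass. Put
$$t_0=\max(0,t-2K),\qquad f^*=\max_{t_0\le s<t}f(s).$$
For two paths of length $t$ ending at $y$, say that $\gamma'$ is *separated* from $\gamma$ if there is a time $\tau\in[t_0,t]$ such that:

- $\gamma'_s$ is far from every state of $\gamma$ for $t_0\le s<\tau$;
- $\gamma'_s=\gamma_s$ for $\tau\le s\le t$;
- $\tau\ge t-K$, in case $t\ge2K$.

*Step 1: few paths fail to be separated from a given one.* Assume $B_{j+1}$, and consider only paths in $\mathcal G_{j+1}$ of length $t$ and positive mass that end at $y$. We claim that, for each such $\gamma$, the paths $\gamma'$ not separated from $\gamma$ have total mass at most $2K'^3\eta f^*$.

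Suppose first that $\gamma_u$ and $\gamma'_s$ are close but different for some $u$ and some $s\ge t_0$. Choose such a pair with $u+s$ maximal. Then choose $u'\ge u$ and $s'\ge s$ with $\gamma_{u'}=\gamma'_{s'}$ and $u'+s'$ minimal. This is possible because both paths end at $y$. Since the states of each path are pairwise far, $u'>u$ and $s'>s$. By the two extremal choices, $\alpha=(\gamma_u,\dots,\gamma_{u'})$ and $\beta=(\gamma'_s,\dots,\gamma'_{s'})$ form a merging pair.

There are at most $K'^3$ choices of $\alpha$ and $s$. For each $\beta$, the part of $\gamma'$ before $\beta$ contributes mass at most $f^*$, and the part after $\beta$ contributes a factor at most 1. By (R3) for $\gamma$, these paths $\gamma'$ have total mass at most $K'^3\eta f^*$.

Suppose next that there is no such pair. Let $\tau\ge t_0$ be the first time at which $\gamma'$ lies on $\gamma$. From $t_0$ until then, $\gamma'$ is far from all states of $\gamma$. By (10), two successors of a common state are close, and so here they are equal. The two paths therefore continue together. Since each visits $y$ only at time $t$, we have $\gamma'_s=\gamma_s$ for all $s\ge\tau$.

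If $\gamma'$ is not separated from $\gamma$, it follows that $t\ge2K$ and that $\gamma'$ shares its last $K$ steps with $\gamma$. By lemma 4, such paths have total mass at most $e^{-n}f^*$. This proves the claim.

*Step 2: separated tuples have small mass.* Consider the $r$-tuples of paths in $\mathcal G_j$, of length $t$ and ending at $y$, in which each path is separated from all earlier ones. Let $S$ be the sum over these tuples of the product of the $r$ masses. We claim that

$$\mathbb E[1_{B_{j+1}}S\mid\mathcal F_j]\le(3RD_j/N)^r. \tag{11}$$

The left side is at most the probability that $r$ successive runs of the driven rule $j$, started independently from $\mu$, produce such a tuple. Condition on the runs before the current one, and suppose that they meet the requirements. If $t\ge2K$, condition also on the first $t_0$ steps of the current run.

If the current run meets the requirements, let $\tau$ be the least of its separation times from the earlier runs, with $\tau=t$ for the first run. From time $\tau$ on, it coincides with an earlier run. Let $\tau'$ be the first time from $\tau$ on at which it has a $j$-critical source, or $\tau'=t$ if there is none.

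The pair consisting of $\tau'$ and the state at that time lies in a list of at most $R$ candidates, determined by the earlier runs. The list consists of their $j$-critical sources, with the corresponding times, and the pair $(t,y)$.

All $j$-critical sources of the segment from time $t_0$ to time $\tau'$ occur before $\tau$. They are therefore far from the earlier runs. They are also far from the other states of the current run, by the definition of $\mathcal G_0$. So lemma 3 applies to this segment.

If $t\ge2K$, the segment has length at least $K$, and $(\mathrm M_j)$ bounds the probability of reaching a given candidate by $3D_j/N$. If $t<2K$, then $t_0=0$ and $\mu$ is uniform, and $(\mathrm U_j)$ gives the same bound. Each run thus meets the requirements with conditional probability at most $3RD_j/N$. This proves (11).

*Step 3: the recursion.* There are at most $8^n$ choices of $(\mu,y,t)$. By (11) and Markov's inequality, outside an event of probability $e^{-n}+8^{n-r}\le2e^{-n}$, the event $B_{j+1}$ occurs and $S\le(24RD_j/N)^r$ for all these choices.

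Let $Q$ be the total mass of the paths in $\mathcal G_{j+1}$ of length $t$ that end at $y$. Suppose $Q\ge f^*/2$. Then $2rK'^3\eta f^*\le Q/2$. Choose $r$ of these paths one after another, each separated from its predecessors. By step 1, mass at least $Q/2$ is available at every stage. Hence $S\ge(Q/2)^r$, and so $Q\le48RD_j/N\le D_{j+1}/N$. We have shown that

$$f(t)\le\max\Big\{\frac{D_{j+1}}N,\ \frac12\max_{t_0\le s<t}f(s)\Big\}.$$

For uniform $\mu$ we have $f(0)=1/N$, and $(\mathrm U_{j+1})$ follows by induction on $t$. For a point mass we have $f\le1$, and induction gives
$$f(t)\le\max\{D_{j+1}/N,\ 2^{-\lfloor t/(2K)\rfloor}\}.$$
At $t=K'=n^3K$, this is $(\mathrm M_{j+1})$. □

## 5. Long trajectories of the gradient rule

Lemma 5 concerns only paths in $\mathcal G_j$. It remains to show that other paths are rare. We begin with merging pairs.

**Lemma 6.** *Summing over merging pairs $\alpha,\beta\in\mathcal G'_{j+1}$ of lengths at most $K_{j+1}$, we have*
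$$\mathbb E\Big[1_{\Omega_j\cap B_{j+1}}\frac1N\sum w_{j+1}(\alpha)w_{j+1}(\beta)\Big]\le2e^{-\sqrt n/15}.$$

*Proof.* Pairs with $|\alpha|=|\beta|=1$ contribute at most $e^{-\sqrt n/15}$, by lemma 2 with $\omega=1-\varepsilon_{j+1}^2$.

For the other pairs, fix the two first states and the two lengths. Let $\ell\ge2$ be the larger length, and let $i\ge0$ be the least integer with $\ell\le K_{i+1}$. Then $i\le j$.

Let $\Delta$ be the set of states within distance $n^{3/4}$ of $(1,\dots,1)$, so that $|\Delta|\le\exp(n^{3/4}\log n)$. By (10) and $p_0\ge1/2$,
$$P_{j+1}(\alpha_0,\alpha_1)\le2\sum_{u\in\Delta}P_{i+1}(\alpha_0,\alpha_1\circ u).$$
The same holds for $\beta$, with an offset $u'$. Make these two replacements, and fix $u$ and $u'$.

The first steps now have $\mathcal F_{i+1}$-measurable weights. The *tails* of $\alpha$ and $\beta$, obtained by deleting the first steps, have pairwise far sources. Apply (9) to the tails at levels $j,j-1,\dots,i+1$, relaxing membership in $\mathcal G_k$ to membership in $\mathcal G_{k-1}$ after each level $k$. At the cost of a factor $3^{j-i}$, this replaces their weights by $w_{i+1}$.

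Condition on $\mathcal F_i$, and assume $\Omega_i$. The expectation of the remaining sum, on $B_{i+1}$, is at most the probability of success in the following experiment with the driven rule $i$.

1. Take one step from $\alpha_0$ and one from $\beta_0$. Multiply the results by $u$ and $u'$ to obtain $\alpha_1$ and $\beta_1$.
2. Run the shorter tail, and then the longer tail.
3. Declare success if the result is a merging pair of paths in $\mathcal G_i$.

On success, the sources of the longer tail are far from all earlier queries, and its last state has been prescribed by the shorter tail. So lemma 3 applies to it.

If $i\ge1$, the longer tail has length at least $K_i$, and we use $(\mathrm M_i)$. If $i=0$, it has length at least 1, and we use (7) for its last step. Since $D_i\le2^{n^{3/4}}$, the probability of success is at most $3\cdot2^{n^{3/4}}/N$ in both cases.

By (4), there are at most $2Ne^{-n^{4/5}/2}$ choices of $\beta_0$ for each $\alpha_0$. The total contribution of these pairs is therefore at most
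$$8\cdot3^{j+1}K_{j+1}^2|\Delta|^2\,2^{n^{3/4}}e^{-n^{4/5}/2}\le e^{-n^{3/4}}.\qquad\square$$

Call a path a *$j$-defect* if it is not in $\mathcal G_j$ but all its proper subpaths are. Define
$$e_j=\mathbb E\Big[1_{\Omega_j}\frac1N\sum w_j(\alpha)\Big],$$
where the sum is over $j$-defects of length at most $K_j$.

**Lemma 7.** $e_j\le2\cdot3^j\eta$.

*Proof.* In a 0-defect, the two end states satisfy $|\alpha_0\cdot\alpha_\ell|>n^{3/4}$. Run rule 0 without stopping, and condition on the variables $Z_1,\dots,Z_\ell$ of its steps. Up to a global sign, the components of $\alpha_0\circ\alpha_\ell$ are then independent, with mean $\prod_s\chi(Z_s)$. This mean has modulus at most $|\chi(Z_1)|$. By (6) and Hoeffding's inequality,
$$e_0\le K_0\big(2e^{-\sqrt n/(8m)}+2e^{-\sqrt n/8}\big)\le\eta .$$

It now suffices to prove that $e_{j+1}\le3e_j+\eta$. A $(j+1)$-defect $\alpha$ of length at most $K_{j+1}$ is of one of four kinds.

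*(i) It is not in $\mathcal G_j$.* Then it is a $j$-defect. Its sources form a path in $\mathcal G_j$, so (9) applies. Those of length at most $K_j$ contribute at most $3e_j$.

A longer $j$-defect can fail only the condition $|\alpha_0\cdot\alpha_\ell|\le n^{3/4}$, because all other conditions concern shorter subpaths. Its last $K_j$ steps form a path in $\mathcal G_j$. By $(\mathrm M_j)$ and (4), the longer defects contribute at most $6K_{j+1}D_je^{-\sqrt n/2}$.

*(ii) It is in $\mathcal G_j$ and violates (R1).* Then $j=0$ and $|\alpha|=1$. Given one Gaussian variable, the components of $h^{(1)}(x)$ are independent, with bounded densities. With $k=\lceil n^{3/4}\rceil$, the contribution is therefore at most $\binom nk\,O(n/b)^k\le e^{-n^{3/4}}$.

*(iii) It is in $\mathcal G_j$, has length at most $K_j$, and itself violates an inequality in (R2).* Work on $B_{j+1}$. By (8), the sources that are not $j$-critical contribute nothing to $k_{j+1}(\alpha)$, and less than 1 in total to each of $a_j(\alpha)$ and $a_{j+1}(\alpha)$. Also, a state $x$ is $(j+1)$-critical only if $\iota(x)=1$, where $\iota(x)$ is the indicator that some $i$ satisfies both
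$$|h_i^{(j)}(x)|\le n\varepsilon_j\quad\text{and}\quad|h_i^{(j+1)}(x)|\le n\varepsilon_{j+1}.$$

The violation thus implies an event that depends only on $\mathcal F_j$ and on the values of $g^{(j+1)}$ at the $j$-critical sources of $\alpha$. By lemma 1(a), these values may be replaced by independent noise vectors, at the cost of a factor 3. After summing over $\alpha$, we have to bound the probability of this event for a walk that draws a fresh value of $g^{(j+1)}$ at each $j$-critical step.

For a standard Gaussian $G$ and $s^2=v^2+\tau^2$, we have the identity
$$\mathbb E\,\psi\big((u+vG)/\tau\big)=(\tau/s)\,\psi(u/s).$$
Apply it with $u=h_i^{(j)}(x)$ and $v^2=\varepsilon_j^2-\varepsilon_{j+1}^2$. Taking $\tau=\varepsilon_{j+1}$ shows that, at each such step, $a_{j+1}(x)$ has conditional mean $a_j(x)/b$.

Next take $\tau=n\varepsilon_{j+1}$. Then $\tau/s\le n/b$, and $\psi(u/s)\le1.1\,\psi(u/\varepsilon_j)$ for $|u|\le n\varepsilon_j$. Since $1_{[-1,1]}\le\sqrt e\,\psi$, the conditional mean of $\iota(x)$ is at most $2na_j(x)/b$. By lemma 4, these means add up to at most $4n^{12}$ along $\alpha$.

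There are at most $n^{16}$ critical steps, and the centred increments are bounded by $n$. A violation requires one of the two resulting martingales to reach $n^{10}/2$ in modulus. By Azuma's maximal inequality, this has probability at most $4e^{-n^2/8}$. Summing over lengths, the contribution is at most $12K_je^{-n^2/8}$.

*(iv) It is in $\mathcal G'_{j+1}$ and itself violates the inequality in (R3).* By lemma 6 and Markov's inequality, the contribution is at most $2e^{-\sqrt n/15}/\eta$.

Apart from $3e_j$, these contributions add up to less than $\eta$. □

We can now prove the main result. Note that $\binom nm^{1/2}$ is the standard deviation of $E$ at any fixed state.

**Theorem 1.** *Fix $m\ge600$, put $c=1/(1000m)$, and let $n$ be sufficiently large. Let $E$ be given by (3), let $\mathbf x(0)$ be independent of $E$, and let $\mathbf x(t)$ follow the gradient rule (2). Let $T$ be an integer with $1\le T\le e^{c\sqrt n}$.*

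1. *With probability at least $1-e^{-c\sqrt n}$,*
$$|\mathbf x(s)\cdot\mathbf x(t)|\le n^{3/4}\qquad\text{for all }0\le s<t\le T.$$
2. *With probability at least $1-e^{-c\sqrt n}-(nT)^{-15}$,*
$$\max_{t\le T}|E(\mathbf x(t))|\le18\sqrt{\log(nT)}\;\binom nm^{1/2}.$$

*Remark.* By part 1, the length of the transient plus the length of the limit cycle exceeds $e^{c\sqrt n}-1$ with high probability. For $T\ge n$, the bound in part 2 has the order of the best value among $T$ randomly chosen states. The maximum of $E$ is of order $\sqrt n\binom nm^{1/2}$.

*Proof.* The law of $E$ is invariant under sign changes of the variables. We may therefore take $\mathbf x(0)$ to be uniform.

Let $J\ge1$ be the least integer with $K_J\ge T$. Then $K_J\le n^{16}T\le\eta^{-1/50}$. Realize $h$ as $h^{(J)}+\varepsilon_Jg$, and let $B$ be the event that $\|g(x)\|_\infty\le2\sqrt n$ for all $x$. By lemma 5, $\Omega_J\cap B$ fails with probability at most $(2J+1)e^{-n}$.

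Let $\gamma$ be a path of length at most $T$ whose sources form a path in $\mathcal G_J$. On $B$, the gradient rule moves from a state $x$ that is not $J$-critical to $\operatorname{sign}h^{(J)}(x)$. At the $J$-critical sources of $\gamma$, lemma 1(a) applies to $g$. Hence

$$\mathbb P\big(B,\ \text{the trajectory begins with }\gamma\mid\mathcal F_J\big)\le\frac{3p_0^{-T}w_J(\gamma)}N\le\frac{4w_J(\gamma)}N. \tag{12}$$

Suppose that $(\mathbf x(0),\dots,\mathbf x(T))\notin\mathcal G_J$. Its shortest initial segment outside $\mathcal G_J$ consists of a path in $\mathcal G_J$ followed by a $J$-defect. The defect starts at one of $T$ times. By (12), $(\mathrm U_J)$ and lemma 7, the probability that this happens on $\Omega_J\cap B$ is at most
$$4TD_Je_J\le8K_J^{10}\eta\le8\eta^{4/5}.$$
So, with probability at least $1-e^{-c\sqrt n}$, the event $\Omega_J\cap B$ occurs and the trajectory lies in $\mathcal G_J\subset\mathcal G_0$. This proves part 1.

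For part 2, Euler's identity gives
$$\binom nm^{-1/2}E(x)=\frac{x\cdot h(x)}{\sqrt{mn}}.$$
On $B$, this differs by at most 1 from $x\cdot h^{(J)}(x)/\sqrt{mn}$. The latter is an $\mathcal F_J$-measurable centred Gaussian variable of variance at most 1.

Put $u=17\sqrt{\log(nT)}$. Consider the event that $\Omega_J\cap B$ occurs, the trajectory lies in $\mathcal G_J$, and it visits a state where this variable exceeds $u$ in modulus. By (12) and $(\mathrm U_J)$, its probability is at most
$$8(T+1)D_Je^{-u^2/2}\le16T(n^{16}T)^8(nT)^{-144}\le(nT)^{-15}.\qquad\square$$

The existence of an objective function played no part in the first conclusion.

**Theorem 2.** *Part 1 of theorem 1 also holds, for fixed $m\ge600$, for the asymmetric network*
$$x_i(t+1)=\operatorname{sign}\sum_{|S|=m,\ i\in S}c_{i,S}\prod_{l\in S\setminus\{i\}}x_l(t),$$
*where all the $c_{i,S}$ are independent standard Gaussians and $\mathbf x(0)$ is independent of them.*

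*Proof.* Define $h_i$ as the sum above, with the same normalization as before. The sign symmetries and the first formula in (5) are unchanged, while the second covariance in (5) becomes zero. Lemmas 1 and 2 and the bounds (6) and (7) therefore hold with $\rho=0$; in lemma 2, the common terms $\lambda_\pm$ vanish. The rest of the proof of part 1 applies without change. □

## 6. Conclusions

We have studied the gradient rule for Gaussian homogeneous objective functions of fixed degree $m\ge600$. From an initial state independent of the objective, and with high probability, the network spends $e^{c\sqrt n}$ steps among pairwise almost orthogonal states, all with values far below the maximum. For these degrees, the rule fails on almost all instances, so some modification of it, such as the delays of Vidyasagar (1994), is needed for synchronous optimization. We have not estimated the running time of the rule with delays.

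Three questions remain open.

1. We have not tried to optimize the number 600. Both lemma 1 and lemma 2 use a large degree, and the cubic case appears to need further ideas.
2. The exponent $\sqrt n$ reflects the estimate in lemma 2 for states at distance one. We expect the true time to be exponential in $n$, but have not proved this.
3. The theorem bounds the sum of the transient length and the period. It does not decide whether a typical trajectory finally reaches a local maximum or a long cycle.
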